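# TWO-GRID IDENTIFIABILITY AND ERROR ESTIMATES FOR THE DIFFUSION COEFFICIENT OF A DISCRETIZED OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification of a smooth diffusion coefficient in an obstacle problem is studied for the box scheme on uniform grids. A coefficient which is multilinear on the mesh of the state is not identifiable. It is shown that, on fine grids, doubling the mesh size of the coefficient restores identifiability on a superlevel set of the state, provided the level is regular and the source is positive at the critical points above it. The stability estimate is uniform in the mesh size $h$ and has no remainder term. If these critical points are nondegenerate maxima and the misfit is restricted to such a set, then global output least-squares minimizers have an interior $L^2$-error $O(h^s+\delta h^{-2})$ at noise level $\delta$, without any regularization term. Every $s<2$ is allowed for arbitrary free boundaries, and $s=2$ for a smooth nondegenerate interior one.

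**Key words.** Box scheme, discrete stability, output least squares, parameter identification, two-grid discretization, variational inequality

**AMS subject classifications.** 35J86, 35R30, 65N06, 65N21

## 1. Introduction

In lubrication and in contact mechanics, unknown quantities enter the leading part of an elliptic variational inequality and have to be inferred from its solution. A model problem is the recovery of $u$ from $y$ in

$$y\in K,\qquad \int_\Omega u\nabla y\cdot\nabla(v-y)\,dx\ge\int_\Omega f(v-y)\,dx\quad\forall v\in K, \tag{1.1}$$

where $K=\{v\in H_0^1(\Omega):v\ge0\}$. Hintermüller [9] treats such problems by output least squares. To counter the ill-posedness he combines a box scheme of mesh size $h$ for the state with a mesh of size $2h$ for the coefficient, and he uses the data to discard the region where the state is flat. These devices are not analyzed in [9]. We ask whether the factor two makes the discrete coefficient identifiable, uniformly in $h$, and what accuracy it yields.

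Throughout, $\Omega=(0,1)^n$ with $n\ge2$. The source $f$ and the true coefficient $u^\dagger$ belong to $C^\infty(\bar\Omega)$, and $0<\epsilon_l<u^\dagger<\epsilon_u$ on $\bar\Omega$. The true state $y^\dagger$ is smooth in its inactive set $\mathcal I=\{y^\dagger>0\}$.

For $1/(2h)\in\mathbb N$ let $\Omega_h=\Omega\cap h\mathbb Z^n$. Points of $2h\mathbb Z^n$ are called *coarse nodes*. A *two-grid function* is continuous and multilinear on each coarse cell, and $\Pi$ denotes nodal interpolation by such functions. The set $U_{\rm ad}^h$ consists of the two-grid functions with values in $[\epsilon_l,\epsilon_u]$. With

$$A_h(u)y(x)=h^{-2}\sum_{x'\in h\mathbb Z^n,\ |x'-x|=h}\frac{u(x)+u(x')}2\,\big(y(x)-y(x')\big),$$

the discrete state $y_h(u)$ and its multiplier $\lambda_h(u)$ solve

$$A_h(u)y-\lambda=f,\quad y\ge0,\quad\lambda\ge0,\quad y\lambda=0\quad\text{in }\Omega_h,\qquad y=0\ \text{ outside }\Omega_h. \tag{1.2}$$

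Three difficulties arise. (i) As an equation for $u$, (1.2) is a centered scheme for a transport equation, and it has spurious oscillating solutions. (ii) No values of $u$ are known at the edge of the region where it can be identified. (iii) Inverting the scheme costs a factor $h^{-2}$, while the state is at best accurate to $O(h^2)$. Stability and consistency alone therefore give no convergence.

Earlier work concerns equations. Richter [15] studied the continuous problem under a sign condition at the critical points of the state. In [16] he solved the transport equation directly by a first order upwind scheme. For output least squares, Falk [6] proved the bound $O(h^r+\delta h^{-2})$ for coefficients of degree $r$ and states of higher degree, in the absence of critical points. For linear elements with $H^1$-regularization we refer to Wang and Zou [18] and to Jin and Zhou [11]. The latter obtain rates up to $\delta^{1/4}$, under much weaker smoothness assumptions than ours. A mixed method is studied in [3]. Mesh-uniform stability estimates for elliptic inverse problems usually contain an additive mesh-dependent term (see, e.g., [5]), and then they do not imply discrete uniqueness.

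Our results use the following conditions, where $t>0$.

- **(R$_t$)** $t$ is a regular value of $y^\dagger$, and $f>0$ at all critical points of $y^\dagger$ in $\{y^\dagger>t\}$. This is Richter's sign condition.
- **(M$_t$)** All critical points of $y^\dagger$ in $\{y^\dagger\ge t\}$ are nondegenerate local maxima.
- **(F)** $\mathcal I$ is an open set of class $C^\infty$ with closure in $\Omega$, and $f<0$ on $\bar\Omega\setminus\mathcal I$.

Under (R$_t$) and for small $h$, we show that the discrete state belonging to $\Pi u^\dagger$ determines the coefficient above the level $t$ among all elements of $U^h_{\rm ad}$. The estimate is mesh-uniform and has no remainder. Under (F) and the sign condition in all of $\mathcal I$, it extends with a weight to within $O(h)$ of the free boundary (Theorem 3.1). For equal mesh sizes uniqueness fails.

Under (M$_t$), with the misfit restricted by thresholding, global least-squares minimizers have interior error $O(h^s+\delta h^{-2})$ for every $s<2$, and for $s=2$ under (F) (Theorem 4.1). Order two is the approximation order of the coefficient space, whereas [6] gives order one for linear coefficients. We know of no earlier convergence result for unregularized $L^2$ output least squares with a lowest order state and a fixed mesh ratio.

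Some ingredients have known counterparts. Our energy identity is a discrete version of the weighted identities in [2, 6, 13]. Guermond [8] used a refined test mesh to control streamline derivatives of coarse functions. Two-grid filtering also restores observability of discrete waves [7, 10].

Section 2 proves the underlying inequality for grid functions. Identifiability is the subject of section 3 and the error estimates that of section 4. Three auxiliary results are proved in the appendices.

## 2. A two-grid inequality

We write $D_k^\pm$ and $D_k^0$ for the one-sided and centered difference quotients. Further, $D_k^2=D_k^+D_k^-$, $\Delta_h=\sum_kD_k^2$, and $\|v\|_E^2=h^n\sum_{x\in E}v(x)^2$ for a set $E$ of nodes. For all grid functions $\theta$ and $Y$,

$$-A_h(\theta)Y=\sum_kD_k^0\theta\,D_k^0Y+\sum_k\Big(\theta+\frac{h^2}4D_k^2\theta\Big)D_k^2Y. \tag{2.1}$$

Let $Y:h\mathbb Z^n\to\mathbb R$ have finite support, put $b_k=D_k^0Y$, and let $M\ge2$ and $t>0$. We call $Y$ *$(M,t)$-regular* if at every node with $Y>(1-1/M)t$ we have

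$$|D_k^\pm D_l^\pm Y|\le M\ \text{ for all }k,l\text{ and all signs},\qquad |b|^2\le MY, \tag{2.2}$$

$$|b|^2\ge Y/M\qquad\text{or}\qquad\big(-\Delta_hY\ge1/M\ \text{ and }\ Y>(1+1/M)t\big). \tag{2.3}$$

Given such a $Y$ and a two-grid function $\theta$, we estimate $\theta$ by $r=A_h(\theta)Y$. Replacing $Y$ by $h^{-2}Y(h\,\cdot)$ and $t$ by $t/h^2$, we may take $h=1$. Then $\theta$ is affine on every *segment* $\{x-e_k,x,x+e_k\}$ with $x_k$ odd.

In this section $c$, $C$ and the $O$-constants depend only on $n$ and $M$. A subscript indicates dependence on an exponent $\kappa\ge1$, which is fixed at the end. We assume $t$ large in terms of $n,M,\kappa$. If $Y(x)>t$ and $|x'-x|\le C$, then following a lattice path from $x$ to $x'$ and using (2.2) gives

$$b(x')=b(x)+O(1),\qquad Y(x')=Y(x)+b(x)\cdot(x'-x)+O(1)=Y(x)\big(1+O(t^{-1/2})\big). \tag{2.4}$$

In particular, $Y^\kappa$ changes by at most a factor two over such distances. By (2.4) there is $\Lambda=\Lambda(n,M)$ such that, for the sets

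$$E_j=\{Y>t+j\Lambda\sqrt t\},\qquad j=0,\dots,5,$$

all nodes within maximum-norm distance $4$ of $E_{j+1}$ belong to $E_j$. With $E'=E_1\cup(E_0\cap2\mathbb Z^n)$ we define

$$\mathcal N=\sum_{E'}Y^\kappa\theta^2,\qquad \mathcal B=\sum_{E'\setminus E_4}Y^\kappa\theta^2,\qquad \mathcal R=\sum_{E_0}Y^\kappa r^2,$$

$$\mathcal P=\sum_{E_4}Y^{\kappa-1}|b|^2\theta^2,\qquad \mathcal Q=\sum_k\ \sum_{x\in E_3,\ x_k\text{ odd}}Y^{\kappa-1}b_k^2\theta^2 .$$

Our goal is $\mathcal N\le C\mathcal R$.

**The first step** separates the coordinate directions. Let $x\in E_0$ with $x_k$ even, and write $\theta_j=\theta(x+je_k)$ and $r_j=r(x+je_k)$. Let $\theta^*$ be the maximum of $|\theta|$ over $x$, $x+e_k$, $x+2e_k$ and their nearest neighbors. By (2.1) and (2.4), $r=-b(x)\cdot D^0\theta+O(\theta^*)$ at these three nodes.

For $l\ne k$ the function $D_l^0\theta$ is affine on them, so its second difference vanishes. The three values of $D^0_k\theta$ are $(\theta_2-\theta_{-2})/4$, $(\theta_2-\theta_0)/2$ and $(\theta_4-\theta_0)/4$. Hence

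$$b_k(x)\,(\theta_4-3\theta_2+3\theta_0-\theta_{-2})=-4(r_0-2r_1+r_2)+O(\theta^*). \tag{2.5}$$

The bracket on the left equals $8\theta_0-8\theta_1+2\theta_3-2\theta_{-1}$. Therefore

$$(b_k^2\theta^2)(x)\le C\sum_{j=-1,1,3}(b_k^2\theta^2)(x+je_k)+C(r_0^2+r_1^2+r_2^2)+C(\theta^*)^2 .$$

We multiply by $Y^{\kappa-1}$ and sum over $k$ and over $x\in E_4$ with $x_k$ even. The terms of $\mathcal P$ with $x_k$ odd already occur in $\mathcal Q$, so

$$\mathcal P\le C\mathcal Q+Ct^{-1}(\mathcal R+\mathcal N). \tag{2.6}$$

**The second step** controls the layer $E'\setminus E_4$ from the inside. The *star* of a coarse node $x$ consists of $x$ and the nodes $x\pm2e_l$. Let $S(x)$ be the maximum of $|\theta|$ on it. For coarse $x\in E_0\setminus E_5$ we claim

$$S(x)\le C\max_{x'}S(x')+C\max\{|r(x'')|:x''\in E_0,\ |x''-x|\le2\}, \tag{2.7}$$

where $x'$ runs over the coarse nodes with $|x'-x|_\infty\le2$ and $Y(x')\ge Y(x)+c\sqrt t$.

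After reflecting coordinates, all $b_l(x)$ are nonnegative. Let $b_k(x)$ be the largest. Since $Y(x)\le(1+1/M)t$, the first alternative of (2.3) holds, so $b_k\ge\sqrt{t/(nM)}$. We distinguish two cases for each $l$.

- If $b_l<b_k/2$, then $x\pm2e_l$ lies in the star of $x'=x\pm2e_l+2e_k$. This node is admissible because $Y(x')\ge Y(x)+b_k-C$.
- If $b_l\ge b_k/2$, then $x'=x+2e_l$ is admissible, and its star contains $x$, $x+2e_l$ and $x+4e_l$. We apply (2.5) in direction $l$. Its three residual nodes lie in $E_0$. Every value entering $\theta^*$ is an average of values on the stars of $x$ and $x'$. Solving for $\theta_{-2}$ gives
$$|\theta(x-2e_l)|\le CS(x')+C\max_{j=0,1,2}|r_j|+Ct^{-1/2}S(x).$$

The two cases cover the star of $x$, and the last term is absorbed for large $t$. This proves (2.7).

Each application of (2.7) raises $Y$ by at least $c\sqrt t$. After a bounded number of applications, all stars on the right have centers in $E_5$. They lie in $E_4\cap\{Y\le t+C\sqrt t\}$, where $|b|^2\ge Y/M$. Moreover, the values of $\theta$ on $E_1\setminus E_4$ are averages of values at nearby coarse nodes of $E_0\setminus E_5$. All distances involved are bounded, so squaring and summing yields

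$$\mathcal B\le C\mathcal P+C\mathcal R. \tag{2.8}$$

**The third step** is an energy identity. For finitely supported $\gamma$, summation over edges gives

$$2\sum\gamma\theta r=-\sum\gamma\theta^2\Delta_hY+\sum_{\text{edges }\{x,x'\}}\big(Y(x)-Y(x')\big)\big(\gamma(x)-\gamma(x')\big)\,\theta(x)\theta(x').$$

The products $\theta(x)\theta(x')$ have no sign. However, the two products belonging to a segment with midpoint $x$ add up to $2\theta(x)^2$.

To exploit this we take a two-grid weight $\gamma=\Pi[g(Y)]$, where $g(\tau)=\tau^\kappa$ for $\tau>t+2\Lambda\sqrt t$ and $g(\tau)=0$ otherwise. Each edge lies in exactly one segment, and $\gamma$ is affine there. Thus

$$2\sum\gamma\theta r=-\sum\gamma\theta^2\Delta_hY+\sum_k\sum_{x_k\text{ odd}}D_k^0\gamma\,\big(2b_k\theta^2+\theta\,D_k^0\theta\,D_k^2Y\big). \tag{2.9}$$

For $x_k$ odd, $D_k^0\gamma(x)$ is an average of numbers $D_k^0[g(Y)](x')$ with $|x'-x|_\infty\le1$. Let $\bar\theta$ denote the maximum of $|\theta|$ on the segment.

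If $x\in E_3$, then (2.4) gives $D_k^0\gamma=\kappa Y^{\kappa-1}b_k+O_\kappa(Y^{\kappa-1})$. The corresponding term of (2.9) is at least
$$2\kappa Y^{\kappa-1}b_k^2\theta^2-C_\kappa t^{-1/2}Y^\kappa\bar\theta^2 .$$

If $x\notin E_3$ and $D_k^0\gamma(x)\ne0$, the segment lies in $E_1\setminus E_4$. Since $g$ is nondecreasing, $b_k(x')D_k^0[g(Y)](x')\ge0$. Also $b_k(x)-b_k(x')=O(1)$ and $|D_k^0[g(Y)](x')|\le Y(x)^\kappa$. The term is therefore at least $-CY^\kappa\bar\theta^2$, with $C$ independent of $\kappa$.

Finally, $\gamma$ vanishes outside $E_1$, it satisfies $0\le\gamma\le2Y^\kappa$ on $E_1$, and $\gamma=Y^\kappa(1+O_\kappa(t^{-1/2}))$ on $E_4$. We obtain

$$2\kappa\mathcal Q-\sum_{E_4}Y^\kappa\theta^2\Delta_hY\le4\sqrt{\mathcal N\mathcal R}+C\mathcal B+C_\kappa t^{-1/2}\mathcal N. \tag{2.10}$$

It remains to combine the three steps. By (2.2) and (2.3), $1/M\le-\Delta_hY+C|b|^2/Y$ on $E_4$. Together with (2.10), (2.8) and (2.6), this gives

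$$M^{-1}\mathcal N+2\kappa\mathcal Q\le4\sqrt{\mathcal N\mathcal R}+C\mathcal Q+C\mathcal R+C_\kappa t^{-1/2}\mathcal N .$$

We fix $\kappa\ge C/2$ and then take $t$ large. This yields $\mathcal N\le C\mathcal R$. In the original scaling we have proved the following.

**THEOREM 2.1.** *There are constants $\kappa,\tau_0,C$, depending only on $n$ and $M$, with the following property. If $Y$ is $(M,t)$-regular, $t\ge\tau_0h^2$ and $E=\{Y>t\}$, then every two-grid function $\theta$ satisfies*

$$\|Y^{\kappa/2}\theta\|_{E\cap2h\mathbb Z^n}\le C\,\|Y^{\kappa/2}A_h(\theta)Y\|_E .$$

No boundary condition and no bound on $\theta$ or its differences is required.

## 3. Identifiability in the discrete problem

From now on constants may depend on $u^\dagger$, $f$, the bounds, the chosen levels and the exponent $s$ below. They do not depend on $h$, which is taken small. We set $\bar u=\Pi u^\dagger$ and $Y=y_h(\bar u)$.

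We first record two properties of the scheme. For smooth $a$, the quantities $D_k^0\Pi a$ and $\Pi a+\frac{h^2}4D_k^2\Pi a$ are centered approximations of $\partial_ka$ and $a$. Their stencils depend only on the parities of the node. Hence (2.1) gives, for smooth $z$,

$$A_h(\Pi a)z=-\operatorname{div}(a\nabla z)+O\big(h^2\|a\|_{C^3}\|z\|_{C^4}\big). \tag{3.1}$$

Further, $A_h(u)$ is an M-matrix, and $y_h(u)$ lies below every nonnegative supersolution. For uniformly Lipschitz $u\in U^h_{\rm ad}$ and large $L$, the function $\Psi=e^L-e^{Lx_1}\ge0$ satisfies $A_h(u)\Psi\ge1$. Thus, for such $u$, a change of the load by $\rho$ changes the state by at most $C\|\rho\|_\infty$.

We call an exponent $s$ *admissible* if $1<s<2$, or if $s=2$ and (F) holds. By Theorem A.1, $\|Y-y^\dagger\|_\infty\le Ch^s$ for admissible $s$. By Theorem B.1, the first and second difference quotients of $Y-y^\dagger$ are $O(h^s)$ on compact subsets of $\mathcal I$.

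Assume (R$_t$). At the critical points above the level $t$ we have $-\Delta y^\dagger=f/u^\dagger>0$, and there are no critical values near $t$. By compactness, $Y$ and the nodal values of $y^\dagger$ are both $(M,t)$-regular, with $M$ independent of $h$.

Next assume (F), and let $f>0$ at all critical points in $\mathcal I$. Then $y^\dagger\in C^{1,1}$ and $Y-y^\dagger=O(h^2)$. Hence the second difference quotients of $Y$ are bounded, and $D^0Y=\nabla y^\dagger+O(h)$. On $\partial\mathcal I$ we have $\nabla y^\dagger=0$ and $u^\dagger\partial_\nu^2y^\dagger=-f>0$ from the inside. In an inner collar, $y^\dagger$ and $|\nabla y^\dagger|^2$ are therefore both comparable to the squared distance to $\partial\mathcal I$. Consequently there is an $M$ such that $Y$ is $(M,\tau h^2)$-regular for every large fixed $\tau$ and small $h$.

Now let $u\in U_{\rm ad}^h$ and $w=y_h(u)-Y$. At nodes with $Y>0$,

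$$A_h(u-\bar u)Y=\lambda_h(u)-A_h(u)w,\qquad 0\le\lambda_h(u)\le\|f\|_\infty\,|w|/Y. \tag{3.2}$$

Indeed, $\lambda_h(u)$ vanishes unless $y_h(u)=0$. In that case $|w|=Y$ and $A_h(u)y_h(u)\le0$, so $\lambda_h(u)\le-f$. Theorem 2.1 now yields the following result.

**THEOREM 3.1.** *Assume one of the following:*

*(a) $t$ is fixed and (R$_t$) holds;*

*(b) (F) holds, $f>0$ at all critical points of $y^\dagger$ in $\mathcal I$, and $t=\tau h^2$ with a sufficiently large fixed $\tau$.*

*Let $Y=y_h(\Pi u^\dagger)$ and $E=\{Y>t\}$. There are $\kappa,C,h_0$ such that for $h\le h_0$ and all $u\in U_{\rm ad}^h$, with $w=y_h(u)-Y$,*

$$\|Y^{\kappa/2}(u-u^\dagger)\|_{E\cap2h\mathbb Z^n}\le C\,\big\|Y^{\kappa/2}\big(|A_h(u)w|+|w|/Y\big)\big\|_E .$$

*In particular, $y_h(u)=Y$ implies $u=u^\dagger$ at all coarse nodes of $E$.*

In case (a) the weights can be dropped. In case (b) the set $E$ contains all nodes of $\mathcal I$ at distance at least $Ch$ from the free boundary.

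The coarsening cannot be omitted. If $u$ may be multilinear on the fine mesh, adding a multiple of $(-1)^{(x_1+\dots+x_n)/h}$ leaves $A_h(u)$ unchanged. Theorem 2.1 then fails even for the edge averages of $\theta$. For $n=2$, the functions
$$Y=(1-|x|^2/2)^+,\qquad \theta=(-1)^{x_1/h}x_1$$
satisfy $A_h(\theta)Y=0$ on $\{Y>1/2\}$, because the two coordinate directions contribute $-\theta$ and $\theta$. Yet the averages of $\theta$ over vertical edges are of order one.

## 4. Error estimates for the output least-squares formulation

Given $\omega\subset\Omega_h$, a parameter $\alpha\ge0$ and data $y_m$ with $\|y_m-y^\dagger\|_\omega\le\delta$, we consider

$$\text{minimize}\quad\tfrac12\|y_h(u)-y_m\|_\omega^2+\tfrac\alpha2\|u\|_{H^1(\Omega)}^2\quad\text{over }u\in U_{\rm ad}^h. \tag{P$_h$}$$

A global minimizer $u_h$ exists by compactness. For every $\hat u\in U_{\rm ad}^h$ it satisfies

$$\|y_h(u_h)-y^\dagger\|_\omega\le\|y_h(\hat u)-y^\dagger\|_\omega+2\delta+\sqrt\alpha\,\|\hat u\|_{H^1(\Omega)}. \tag{4.1}$$

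Let $0<t_0<t_1<t_2$, assume (M$_{t_0}$), and let $\omega$ contain all nodes with $y^\dagger>t_1$. Any regular value $t\in(t_1,t_2)$ satisfies (R$_t$). We apply Theorem 2.1 to the nodal values of $y^\dagger$. By (3.1), relation (3.2) holds on $\{y^\dagger>t\}$ with $y^\dagger$ in place of $Y$ and an additional term $O(h^2)$. Using only the bounds on $u_h$ to estimate $A_h(u_h)$, we get

$$\|u_h-u^\dagger\|_{L^2(\{y^\dagger>t_2\})}\le C\big(h^2+h^{-2}\|y_h(u_h)-y^\dagger\|_\omega\big). \tag{4.2}$$

The choice $\hat u=\bar u$ in (4.1) gives no convergence. We construct instead a coefficient which compensates the discretization error of the state.

**4.1. Thresholded misfit.** Suppose that also $\omega\subset\{y^\dagger\ge t_0\}$, and let $s$ be admissible. Take the set $G$ of Theorem C.1. On a neighborhood of $\bar G$, Theorem B.1 gives
$$Y=y^\dagger+\zeta+O(h^{s+2}),$$
where $\zeta$ is smooth and $O(h^s)$ in every $C^m$-norm. Theorem C.1 provides $\xi,z\in C_c^\infty(G)$, also $O(h^s)$ in every $C^m$-norm, such that

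$$\operatorname{div}(\xi\nabla y^\dagger+u^\dagger\nabla z)=0,\qquad z=-\zeta\ \text{ on }\{y^\dagger\ge t_0\}.$$

Put $\hat u=\Pi(u^\dagger+\xi)\in U_{\rm ad}^h$ and $\hat Y=Y+z$. For small $h$, the function $\hat Y$ is nonnegative and has the same zeros as $Y$. Hence $(\hat Y,\lambda_h(\bar u))$ solves (1.2) with coefficient $\hat u$ and load $f+\rho$, where

$$\rho=\big[A_h(\bar u)z+A_h(\Pi\xi)y^\dagger\big]+A_h(\Pi\xi)(Y-y^\dagger+z). \tag{4.3}$$

The bracket is $O(h^{s+2})$ by (3.1), and the last term is $O(h^{2s})$ by (2.1). Thus $y_h(\hat u)=\hat Y+O(h^{2s})$. On $\omega$ we have $\hat Y=y^\dagger+O(h^{s+2})$, and therefore

$$\|y_h(\hat u)-y^\dagger\|_\omega\le Ch^{2s}.$$

We insert this in (4.1) and (4.2), noting that $\|\hat u\|_{H^1(\Omega)}$ is bounded. The resulting exponent $2s-2$ covers $(0,2)$, and it equals $2$ if $s=2$. Renaming it, we arrive at the main error estimate.

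**THEOREM 4.1.** *Let $0<t_0<t_1<t_2$, assume (M$_{t_0}$), and let*
$$\Omega_h\cap\{y^\dagger>t_1\}\subset\omega\subset\Omega_h\cap\{y^\dagger\ge t_0\}.$$
*Let $0<s<2$, or let $s=2$ and assume (F). Then there are $C,h_0$ such that for $h\le h_0$ and all $\alpha,\delta\ge0$, every global minimizer of (P$_h$) satisfies*

$$\|u_h-u^\dagger\|_{L^2(\{y^\dagger>t_2\})}\le C\Big(h^s+\frac{\delta+\sqrt\alpha}{h^2}\Big).$$

The set $\omega=\{y_m>(t_0+t_1)/2\}$ qualifies whenever the pointwise noise is less than $(t_1-t_0)/2$. For $s=2$, the choices $h\sim\delta^{1/4}$ and $0\le\alpha\le\delta^2$ give the rate $\delta^{1/2}$.

**4.2. Misfit on the whole domain.** The objective in [9] corresponds to $\omega=\Omega_h$. For this case we assume (F) and (M$_t$) for all $t>0$, and we take $s=2$. The function $\psi=\sqrt{y^\dagger}$ is then smooth up to $\partial\mathcal I$ from the inside, with nonzero gradient there.

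Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Fix a small $\sigma>0$ and $0<\eta<\sigma/4$. Take $\zeta$ from Theorem B.1 for the set $\{\psi\ge\sigma\}$. The operator $\mathcal T$ of (C.1) is now defined on all of $\mathcal I$, and we put

$$z=-\chi(\psi/\sigma)\zeta,\qquad\xi_0=-\mathcal T\operatorname{div}(u^\dagger\nabla z),\qquad\xi=\chi(\psi/\eta)\xi_0 .$$

On $\{0<\psi<\sigma\}$ we have $\operatorname{div}(\xi_0\psi\nabla\psi)=0$. This is a linear ordinary differential equation for $\xi_0\psi$ with bounded coefficients, along curves which cross the collar in bounded time. Hence $|\xi_0\psi|\le C_\sigma h^2$ there.

Define $\hat u$, $\hat Y$ and $\rho$ as in section 4.1, and let $Z$ be the set of nodes with $\eta\le\psi\le2\eta$. From (4.3),

$$|\rho|\le C_\sigma h^2\eta^{-1}\mathbf 1_Z+C_{\sigma,\eta}h^4 .$$

In particular, both $Y$ and $y_h(\hat u)$ tend to zero uniformly outside $\mathcal I$.

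For small $h$, both states vanish at every node $x_0$ at distance at least $\eta$ from $\mathcal I$. Otherwise, let $v$ be the state with $v(x_0)>0$. The function $v-c|x-x_0|^2$ attains a positive maximum over the nodes of $\bar\Omega\cap B_\eta(x_0)$ at a node close to $x_0$ where $v>0$. The corresponding operator $A_h$ applied to this function is nonnegative there. It also equals $f+O(c)$, which is negative for small $c$, a contradiction.

Let $w=y_h(\hat u)-\hat Y$. Each node of $Z$ is joined to a zero of $w$ by an axis-parallel path of length at most $C\eta$. Thus $\|w\|_Z\le C\eta\|D^+w\|$, where the last norm is taken over all edges. Complementarity gives $\epsilon_l\|D^+w\|^2\le h^n\sum|\rho w|$. Since $h^n\#Z\le C\eta$, the Poincaré inequality yields
$$\|w\|_{\Omega_h}\le C_\sigma h^2\eta^{1/2}+C_{\sigma,\eta}h^4 .$$

Moreover, $\hat Y-y^\dagger=(1-\chi(\psi/\sigma))(Y-y^\dagger)+O_\sigma(h^4)$. The first term is $O(h^2)$ and is supported in a layer of width $C\sigma$. Altogether,

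$$\limsup_{h\to0}h^{-2}\|y_h(\hat u)-y^\dagger\|_{\Omega_h}\le C\sigma^{1/2}+C_\sigma\eta^{1/2}.$$

We use this in (4.1) and (4.2), and let $\eta\to0$ and then $\sigma\to0$. The level $t_2>0$ is arbitrary and $u_h$ is uniformly bounded. This proves the following.

**THEOREM 4.2.** *Assume (F) and (M$_t$) for all $t>0$, and let $\omega=\Omega_h$. If $h\to0$ and $(\delta+\sqrt\alpha)/h^2\to0$, then global minimizers of (P$_h$) converge to $u^\dagger$ in $L^2(\mathcal I)$.*

All hypotheses hold, for instance, for $u^\dagger=1$ and $f=4nR^2-4(n+2)|x-x_c|^2$, where $x_c$ is the center of $\Omega$ and $0<R<1/2$. The state is then $y^\dagger=((R^2-|x-x_c|^2)^+)^2$.

We obtain no rate in Theorem 4.2. Saddle points are allowed in section 3 but not in section 4. Unstructured meshes are not covered, nor are the nonlinear coefficient functions and parameter-dependent sources admitted in [9].

## Appendix A. Error of the forward problem

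The comparison argument below follows Baiocchi [1] and Nitsche [14]. We include it because our scheme differs from theirs.

**THEOREM A.1.** *For admissible $s$ we have $\|Y-y^\dagger\|_\infty\le Ch^s$.*

*Proof.* Write $u=u^\dagger$, $y=y^\dagger$ and $A_h=A_h(\bar u)$. We have $-\operatorname{div}(u\nabla y)=f+\lambda$ with a bounded $\lambda\ge0$ vanishing in $\mathcal I$; see [12, Chap. IV]. Odd reflection of $y$, even reflection of $u$ and interior $W^{2,p}$-estimates give $y\in C^{1,\beta}(\bar\Omega)$ for all $\beta<1$.

Let $T_kv(x)=h^{-1}\int_{-h}^h(1-|\tau|/h)\,v(x+\tau e_k)\,d\tau$, and put $T=\prod_kT_k$ and $T_k'=\prod_{l\ne k}T_l$. Define $g=u\,T((f+\lambda)/u)$ on $\Omega_h$. Then $g\ge f-Ch^2$. Also $|g-f|\le Ch^2$, except at nodes within $O(h)$ of an interior contact point. At those nodes $y\le Ch^{1+\beta}$.

From $T_k\partial_k^2=D_k^2$ and (2.1) we get

$$A_hy-g=\sum_k\big(u\,D_k^2\mu_k+\partial_ku\,D_k^-\nu_k\big)+O(h^{1+\beta}),$$

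where

$$\mu_k=T_k'y-y,\qquad\nu_k=h^{-1}\int_0^hT_k'y(\cdot+\tau e_k)\,d\tau-\tfrac12\big(y+y(\cdot+he_k)\big).$$

Both expressions vanish for affine $y$, so they are $O(h^{1+\beta})$. Moreover, $\mu_k=0$ on the faces $x_k\in\{0,1\}$.

Let $p=A_h^{-1}\varphi$, and let $\|\cdot\|_1$ be the discrete $L^1$-norm. The barrier $\Psi$ and the symmetry of $A_h$ give $\|p\|_1\le C\|\varphi\|_1$. The semigroup $P_\tau=e^{\tau\Delta_h}$ satisfies
$$\|D_k^\pm P_\tau\|_{1\to1}\le C\min(h^{-1},\tau^{-1/2}),$$
because its one-dimensional kernel is unimodal with maximum at most $C\min(1,h\tau^{-1/2})$. We apply the identity $p=P_\tau p-\int_0^\tau P_\sigma\Delta_hp\,d\sigma$ to the odd periodic extension of $p$ and find

$$\|D^+p\|_1\le C\tau^{-1/2}\|p\|_1+C\tau^{1/2}\|\Delta_hp\|_1,\qquad\|D_k^2p\|_1\le C\|p\|_1+C|\log h|\,\|\Delta_hp\|_1 .$$

Since $\|A_hp+\bar u\Delta_hp\|_1\le C\|D^+p\|_1$, a small fixed $\tau$ yields $\|\Delta_hp\|_1\le C\|\varphi\|_1$. Summation by parts now gives
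$$\Big|h^n\sum(A_hy-g)p\Big|\le\varepsilon\|\varphi\|_1,\qquad\varepsilon=Ch^{1+\beta}|\log h|.$$
Thus $v=A_h^{-1}g$ satisfies $\|v-y\|_\infty\le\varepsilon$.

The function $v+\varepsilon+Ch^2\Psi$ is a nonnegative supersolution, so it dominates $Y$. Conversely, at each node either $A_h(v-Y)\le Ch^2$ or $v-Y\le C\varepsilon$. The maximum principle gives $v-Y\le C\varepsilon$. This settles the case $s<2$.

Under (F), let $\tilde y$ be a smooth extension of $y|_{\bar{\mathcal I}}$. Within distance $O(h)$ of $\mathcal I$ we have $A_h\tilde y=f+O(h^2)$. In an outer collar, $\tilde y$ is comparable to the squared distance to $\mathcal I$. The maximum principle on the nodes of $\mathcal I$ gives $Y\ge y-Ch^2$.

For the upper bound, let $W=\tilde y$ in $\bar{\mathcal I}$, let $W=\min(\tilde y,C_1h^2)$ in the collar, and let $W=C_1h^2$ beyond it, with $C_1$ large. At nodes of $\bar{\mathcal I}$, and at collar nodes with $\tilde y<C_1h^2$, we have $A_hW\ge A_h\tilde y\ge f-Ch^2$. At all other nodes $W$ has a local maximum, so $A_hW\ge0\ge f$. Hence $Y\le W+Ch^2\Psi\le y+Ch^2$. $\square$

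## Appendix B. Interior structure of the error

The proof uses the difference quotient method of [17], with shifts that preserve the coarse mesh.

**THEOREM B.1.** *Let $s$ be admissible and let $G_0\subset\mathcal I$ be compact. There are functions $\zeta=\zeta_h\in C^\infty(\mathbb R^n)$ with $\|\zeta\|_{C^m}\le C_mh^s$ for all $m$, such that $Y-y^\dagger=\zeta+O(h^{s+2})$ at the nodes of $G_0$.*

*Proof.* Choose open sets with $G_0\subset G_1\Subset G_2\Subset\mathcal I$. For small $h$ we have $Y>0$ on $G_2$. Hence $d=Y-y^\dagger$ solves $A_h(\bar u)d=g$ there, with $g=f-A_h(\bar u)y^\dagger$.

Let $\partial^\beta$ denote iterated difference quotients of step $2h$. On each parity class of nodes, $g$ is the restriction of a smooth function which is $O(h^2)$ in every $C^m$-norm, by the expansion behind (3.1). So $\partial^\beta g=O(h^2)$. Also $\partial^\beta\bar u=\Pi\partial^\beta u^\dagger$ is bounded.

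By the product rule, $A_h(\bar u)\partial^\beta d-\partial^\beta g$ is a sum of terms $A_h(\theta)v$. In each of them $\theta$ is bounded and $v$ is a shift of some $\partial^{\beta'}d$ with $|\beta'|<|\beta|$. Testing with $\partial^\beta d$ times a squared cutoff gives, for $V\Subset V'\Subset G_2$,

$$\|D^+\partial^\beta d\|_V\le C\Big(\|\partial^\beta d\|_{V'}+\sum_{|\beta'|<|\beta|}\|D^+\partial^{\beta'}d\|_{V'}+h^2\Big).$$

By induction, starting from Theorem A.1, every $\partial^\beta d$ is $O(h^s)$ in the discrete $L^2$-norm on compact subsets of $G_2$.

Take $\chi\in C_c^\infty(G_2)$ with $\chi=1$ on $G_1$. Let $\zeta$ be the real trigonometric interpolant of period one of $\chi d$ on the coarse nodes. Parseval's identity and Sobolev embedding give the bounds on $\zeta$.

In $G_1$, the function $v=d-\zeta$ vanishes at the coarse nodes, and $v$ and $A_h(\bar u)v$ are $O(h^s)$. Thus $v(x)$ equals a convex combination of its neighboring values, with weights at least $c>0$, plus $O(h^{s+2})$. Every node is at most $n$ steps from a coarse node. Substituting $n$ times and stopping at coarse nodes gives

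$$|v(x)|\le(1-c^n)\max_{|x'-x|\le nh}|v(x')|+Ch^{s+2}.$$

For $x\in G_0$ this can be iterated a number of times proportional to $1/h$. Hence $v(x)=O(h^{s+2})$. $\square$

## Appendix C. Compactly supported corrections

We show that, to first order, any smooth change of the state above the level $t_0$ can be produced without changing the state or the coefficient near the free boundary. Localized solutions of underdetermined systems are familiar from gluing constructions such as [4].

**THEOREM C.1.** *Assume (M$_{t_0}$). There are an open set $G$ with $\{y^\dagger\ge t_0\}\subset G\Subset\mathcal I$ and a continuous linear map $\zeta\mapsto(\xi,z)$ from $C^\infty(\bar G)$ to $C^\infty(\bar G)^2$ such that $\xi$ and $z$ are supported in a fixed compact subset of $G$ and*

$$\operatorname{div}(\xi\nabla y^\dagger+u^\dagger\nabla z)=0\ \text{ in }G,\qquad z=-\zeta\ \text{ on }\{y^\dagger\ge t_0\}.$$

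*Proof.* Write $u=u^\dagger$ and $y=y^\dagger$. Nondegenerate critical points are isolated, so some interval $[t',t_0)$ with $t'>0$ contains no critical value. Let $G=\{y>t'\}$. We treat its finitely many components separately, and so assume that $G$ is connected.

The flow $\phi_\tau$ of $\nabla y$ leaves $\bar G$ invariant for $\tau\ge0$, and each trajectory converges to a nondegenerate maximum. The basins are open and disjoint, so there is only one maximum $x^*$. With $\Sigma=\partial G$, the flow is a diffeomorphism from $[0,\infty)\times\Sigma$ onto $\bar G\setminus\{x^*\}$. Since $n\ge2$, the closed hypersurface $\Sigma$ is connected.

Put $J_\tau=\det D\phi_\tau=\exp\int_0^\tau\Delta y(\phi_\sigma)\,d\sigma$ and

$$\mathcal TF(x)=-\int_0^\infty J_\tau(x)\,F(\phi_\tau(x))\,d\tau. \tag{C.1}$$

After a uniform time, all trajectories stay in a neighborhood of $x^*$ where the Hessian of $y$ is uniformly negative definite. By the variational equations, $D\phi_\tau$ and $J_\tau$ decay exponentially, together with all their $x$-derivatives. Hence $\mathcal T$ is continuous on $C^\infty(\bar G)$. Differentiation along the flow gives $\operatorname{div}(\mathcal TF\,\nabla y)=F$.

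For $p\in C^\infty(\Sigma)$, let $\hat p$ be its extension which is constant along trajectories. In flow coordinates,

$$\int_GF\hat p\,dx=-\int_\Sigma p\,|\nabla y|\,\mathcal TF\,dS. \tag{C.2}$$

Choose a smooth $\chi_0$ which vanishes near $t'$ and equals one on $[t_0,\infty)$. Choose also a nonzero $\chi_1\ge0$ in $C_c^\infty(t',t_0)$. For $q\in C^\infty(\Sigma)$, to be determined, set

$$z=-\chi_0(y)\zeta+\chi_1(y)\hat q,\qquad F=-\operatorname{div}(u\nabla z),\qquad\xi=\mathcal TF .$$

Both required identities hold, and $z$ and $F$ vanish in a fixed collar of $\Sigma$. If $\xi=0$ on $\Sigma$, then $\xi$ vanishes in this collar too.

Let $F_0=\operatorname{div}(u\nabla(\chi_0(y)\zeta))$. By (C.2) and $\nabla y\cdot\nabla\hat p=0$, the condition $\xi|_\Sigma=0$ reads

$$\int_Gu\,\chi_1(y)\,\nabla\hat q\cdot\nabla\hat p\,dx=\int_\Sigma p\,|\nabla y|\,\mathcal TF_0\,dS\qquad\forall p\in C^\infty(\Sigma).$$

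Integration along the trajectories turns the left side into $\int_\Sigma B\nabla_\Sigma q\cdot\nabla_\Sigma p\,dS$ with a smooth positive definite tensor $B$. The right side vanishes for $p=1$, by (C.2) and $\int_GF_0\,dx=0$. Since $\Sigma$ is closed and connected, this elliptic equation has a unique smooth solution $q$ with mean zero. It depends linearly and continuously on $\zeta$. $\square$
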